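\documentclass[11pt, oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Note on the Query Complexity of Testing\\ Supermodularity and Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for every fixed $\varepsilon\in(0,1)$, testing whether a set function on $n$ elements is supermodular (or submodular), or is $\varepsilon$-far from being so, takes $n^{\Theta(\sqrt n)}$ value queries. The lower bound holds for adaptive testers with two-sided error and for monotone functions, and gives a negative answer to the question of Seshadhri and Vondr\'ak whether submodularity is efficiently testable. We also find the dependence of the exponent on $\varepsilon$, and show that $2^{R^{\Omega(1)}}$ queries are needed for functions with values in $\{0,\ldots,R\}$ and $2^{(1/\varepsilon)^{\Omega(1)}}$ queries for testing in $\ell_p$ distance.
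\end{abstract}

Let $E$ be a ground set with $n$ elements. A \emph{square} consists of four sets $S$, $S+x$, $S+y$, $S+x+y$ with distinct $x,y\notin S$, and the \emph{second difference} of $f:2^E\to\mathbb R$ on this square is $f(S+x+y)-f(S+x)-f(S+y)+f(S)$. The function $f$ is \emph{supermodular} if all its second differences are non-negative, and \emph{submodular} if $-f$ is supermodular. We say that $f$ is \emph{$\varepsilon$-far} if every supermodular function differs from $f$ on at least $\varepsilon 2^n$ sets. An \emph{$\varepsilon$-tester} is a randomized algorithm that queries values of $f$, possibly adaptively, and accepts supermodular functions and rejects $\varepsilon$-far functions, each with probability at least $2/3$.

What value queries can achieve depends heavily on what is promised about the oracle. The ratio problem of~\cite{bai} is an example. The ratio of a positive submodular function to a positive supermodular function can be minimized through submodular minimization, whereas Li~\cite{li} showed, by planting a hidden set, that polynomially many queries give no bounded approximation for the ratio of two monotone supermodular functions. This note asks whether such a promise can be checked, even roughly. The question goes back to Parnas, Ron and Rubinfeld~\cite{prr}, who treated two-dimensional grids. For set functions, Seshadhri and Vondr\'ak~\cite{sv} gave a tester with $(1/\varepsilon)^{O(\sqrt n\log n)}$ queries and asked whether an efficient tester exists. The best lower bound that we know of is $\Omega(n)$, due to Blais, Brody and Matulef~\cite{bbm}.

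The first theorem determines the query complexity up to a constant factor in the exponent. In particular, $n^{\Omega(\sqrt n)}$ queries are needed even to reject the functions that agree with no supermodular function on more than one percent of the sets. Logarithms are to base $2$.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$. Let $n$ be sufficiently large, let $2^{-n}\le\varepsilon\le1-\delta$, and put $\lambda=\max\{1,\log(1/\varepsilon)\}$. The optimal number of queries of an $\varepsilon$-tester is
\begin{align*}
2^{\Theta\left(\sqrt{n\lambda}\,\log(2n/\lambda)\right)},
\end{align*}
where the implied constants depend only on $\delta$. The upper bound is attained by a non-adaptive tester with one-sided error. The lower bound holds even if $f$ is known to be non-negative, integer-valued and monotone non-decreasing.
\end{theorem}

Better testers are known when the values are small or when distance is measured in a norm. For the range $\{0,\ldots,R\}$, Raskhodnikova and Yaroslavtsev~\cite{ry} use $\mathrm{poly}(n)\cdot R^{O(R\log(R/\varepsilon))}$ queries. For the range $[0,1]$ and the distance $(\Ex|f-g|^p)^{1/p}$ with fixed $p\ge1$, Blais and Bommireddi~\cite{bb}, building on~\cite{fv}, use $2^{\mathrm{poly}(1/\varepsilon)}$ queries. The second theorem shows that neither exponential dependence can be avoided. Probabilities and expectations in its statement refer to a uniformly random subset of $E$.

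\begin{theorem}\label{thm:small}
There is a constant $c>0$ such that the following holds for all sufficiently large $R$ and all $n\ge R$. Given a monotone non-decreasing $f:2^E\to\{0,\ldots,R\}$, at least $2^{R^c}$ queries are needed to distinguish, with probability $2/3$, the case that $f$ is supermodular from the case that every supermodular $g:2^E\to\mathbb R$ satisfies
\begin{align*}
\Pr[f=g]\le R^{-c}\qquad\text{and}\qquad \Ex|f-g|\ge 1/R.
\end{align*}
Consequently, for every $p\ge1$, small $\varepsilon$ and $n\ge\varepsilon^{-1/2}$, testing supermodularity of $[0,1]$-valued functions at $\ell_p$ distance $\varepsilon$ requires $2^{(1/\varepsilon)^{\Omega(1)}}$ queries.
\end{theorem}

Both theorems hold for submodularity as well. Indeed, if $f$ has values in $[0,R]$, then $S\mapsto R-f(E\setminus S)$ has values in $[0,R]$, is non-decreasing when $f$ is, and is exactly as far from submodular as $f$ is from supermodular.

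A change on one hidden set, as in~\cite{li}, is hard to notice but easy to undo. We instead hide a sparse family of squares with negative second difference, in such a way that each violation is also implied by the values of $f$ on typical sets, so that no local repair exists. The sparse family is the negative set of a sum of functions, each of which sees only part of the input. Its simplest instance is the set of solutions to $\alpha_1+\alpha_2=\alpha_3$, which is sparse but has dense projections. This phenomenon is familiar from the construction of Ruzsa and Szemer\'edi~\cite{rs} and from lower bounds for testing metrics~\cite{bkw}.

We need two definitions. A \emph{$(T,\rho)$-witness} for $f$ is a random tuple $(X_0,\ldots,X_{T+1})$ of subsets of $E$ such that
\begin{itemize}
\item[(i)] $X_0\subseteq X_\tau\subseteq X_{T+1}$ for all $\tau$;
\item[(ii)] $\Pr[X_\tau=S]\le\rho\,2^{-n}$ for all $0\le\tau\le T+1$ and all $S\subseteq E$;
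\item[(iii)] $\sum_{\tau=1}^T|f(X_\tau)-g(X_\tau)|\ge1$ for every outcome and every supermodular $g$.
\end{itemize}
By (iii), $f$ and $g$ differ on some $X_\tau$ in every outcome. Taking expectations and using (ii), we see that if $f$ has such a witness, then every supermodular $g$ satisfies
\begin{align}\label{eq:far}
\Pr[f\ne g]\ge\frac1{T\rho}\qquad\text{and}\qquad\Ex|f-g|\ge\frac1{T\rho}.
\end{align}

A \emph{system} consists of an alphabet $\Sigma$ of size $N$, non-empty sets $I_1,\ldots,I_K$ with union $[m]$, where $m\le K$, and functions $F_1,\ldots,F_K:\Sigma^m\to\{-\Lambda,\ldots,\Lambda\}$ such that $F_k$ depends only on the coordinates in $I_k$. We call the sets $I_k$ \emph{scopes}. Write $\sigma=\sum_kF_k$, and let $\beta$ be the fraction of $\Sigma^m$ on which $\sigma<0$. We require that there be a distribution $\mu$ supported on $\{\sigma<0\}$ whose marginal on each scope is pointwise at most twice the uniform distribution.

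\begin{lemma}\label{lem:embed}
Fix a system, and put $r=\lfloor(n-2-4K^2)/m\rfloor$ and $s=\lfloor(20\beta)^{-1/m}\rfloor$. Suppose that $r\ge400$, that $s\ge1$, and that $t$ is an integer with
\begin{align*}
1\le t\le r/5,\qquad n^2\le N\le\Big(\frac r{4t}\Big)^{t/2}.
\end{align*}
Then for $T=(4K+2)(2m+1)$ and some $\rho=O(K)\cdot(300e^{8t^2/r})^m$, at least $\sqrt{s/(2m)}$ queries are needed to distinguish, with probability $2/3$, supermodular functions from functions that have a $(T,\rho)$-witness. This holds even for monotone non-decreasing functions with integer values between $0$ and $O(K\Lambda n^4)$.
\end{lemma}

\begin{proof}
Partition $E$ into $U=\{u_0,u_1\}$, parts $Z_1,\ldots,Z_m$ of size $r$, and a remainder $V$, so that $4K^2\le|V|<4K^2+m$. We write a subset of $E$ as $(A,W,z)$, where $A\subseteq U$, $W\subseteq V$ and $z=(z_1,\ldots,z_m)$ with $z_i\subseteq Z_i$. Let $|z|=\sum_i|z_i|$ and
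\begin{align*}
j_0=\lfloor|V|/2\rfloor-K,\qquad j(W)=\min\big\{\max\{|W|-j_0,0\},\,2K\big\}.
\end{align*}

We begin by constructing a function $f$ from arbitrary maps $h_i:2^{Z_i}\to\Sigma$, $i\in[m]$. Put $h(z)=(h_1(z_1),\ldots,h_m(z_m))$ and
\begin{align*}
Q_k(z)=2\Lambda\Big(\sum_{i\in I_k}|z_i|\Big)^2,\qquad H_k(z)=Q_k(z)+F_k(h(z)).
\end{align*}
Both functions depend only on the parts in $I_k$. For two elements of these parts, the second difference of $Q_k$ is $4\Lambda$ and that of $F_k\circ h$ is at least $-4\Lambda$. Hence $Q_k$ and $H_k$ are supermodular. Define supermodular functions of $z$ by $c_0=0$ and
\begin{align*}
(a_j,b_j,c_j)=
\begin{cases}
\big(0,\;H_j,\;\sum_{k\le j}H_k\big)& 1\le j\le K\\[2pt]
\big(Q_{j-K},\;0,\;\sum_{k>j-K}Q_k\big)& K<j\le2K.
\end{cases}
\end{align*}
Then $c_{2K}=0$, and
\begin{align}\label{eq:step}
(b_j-a_j)-(c_j-c_{j-1})=
\begin{cases}
\sigma\circ h& j=K+1\\
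0&\text{otherwise.}
\end{cases}
\end{align}
Let $e_j=u_{j\bmod2}$. For $A\subseteq U$ and $0\le j\le2K$ we define a function $P_{A,j}$ of $z$. Set $P_{\emptyset,j}=c_j$. For $1\le j\le2K$ set $P_{\{e_j\},j-1}=a_j$ and $P_{\{e_j\},j}=b_j$. There is no conflict, as the pairs $\{j-1,j\}$ are disjoint for indices $j$ of equal parity. The remaining $P_{A,j}$ with $|A|=1$ are zero, and
\begin{align}\label{eq:both}
P_{U,j}=P_{\{u_0\},j}+P_{\{u_1\},j}-P_{\emptyset,j}.
\end{align}
With $M=36K\Lambda n^2$ we have $|P_{A,j}|\le M/4$. Writing $j=j(W)$, let
\begin{align*}
f(A,W,z)&=P_{A,j}(z)+M\,\Phi(A,W,z),\\
\Phi(A,W,z)&=\one[u_1\in A]\lfloor j/2\rfloor+\one[u_0\in A]\lceil j/2\rceil+|A|^2+|W|^2\\
&\qquad+(|A|+|W|+1)|z|+\one[A=U]\,|z|^2.
\end{align*}
Adding any element raises $\Phi$ by at least $1$, and $f(\emptyset)=0$. So $f$ is monotone non-decreasing, with integer values between $0$ and $O(K\Lambda n^4)$.

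We claim that $f$ is supermodular if $\sigma(h(z))\ge0$ for all $z$. Since $|P_{A,j}|\le M/4$, nothing has to be checked on a square where the second difference of $\Phi$ is at least $1$. This covers two elements of $U$, and an element of $U\cup V$ together with an element of $\bigcup_iZ_i$. It also covers two elements of $V$: here $|W|^2$ contributes $2$, while the first two terms of $\Phi$ contribute at least $-1$, because their sum grows by $0$ or $1$ when $|W|$ grows by $1$. Two cases remain.
\begin{itemize}
\item Both elements lie in $\bigcup_iZ_i$. If $A=U$, the second difference of $\Phi$ is $2$. Otherwise it is $0$ and $P_{A,j}$ is supermodular.
\item One element is $u\in U$ and the other is $v\in V$. If adding $v$ does not change $j(W)$, the second difference of $f$ is $0$. Suppose that $j(W)$ changes from $j-1$ to $j$. If $u\ne e_j$, the second difference of $\Phi$ is $1$. If $u=e_j$, it is $0$, and the second difference of $f$ is given by~\eqref{eq:step}. By~\eqref{eq:both}, this is true whether or not the other element of $U$ is present.
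\end{itemize}
This proves the claim.

Next we turn a point $z$ with $\sigma(h(z))<0$ into a tuple satisfying (i) and (iii). Take a chain $W_0\subset\cdots\subset W_{2K}\subseteq V$ with $|W_j|=j_0+j$, and tuples $z^-,z^+$ with $z_i^-\subseteq z_i\subseteq z_i^+$. Let $g$ be supermodular. Adding up its second differences on the $2K$ squares with bottom $(\emptyset,W_{j-1},z)$ and top $(\{e_j\},W_j,z)$ gives
\begin{align}\label{eq:sum}
g(\emptyset,W_0,z)-g(\emptyset,W_{2K},z)+\sum_{j=1}^{2K}\Big[g(\{e_j\},W_j,z)-g(\{e_j\},W_{j-1},z)\Big]\ge0.
\end{align}
With $f$ in place of $g$, the left side equals $\sigma(h(z))\le-1$ by~\eqref{eq:step}.

For each of the $4K+2$ pairs $(A,W)$ in~\eqref{eq:sum}, the function $f(A,W,\cdot)$ is an affine function of $|z|$ plus $0$, $H_k$ or $Q_k$ for some $k$. Partition $[m]$ into \emph{blocks}, namely $I_k$ and the singletons outside $I_k$, taking $k=1$ in the first case. Then $f(A,W,\cdot)$ is a sum of functions of single blocks. Let $(x_B,y)$ denote the tuple that equals $x$ on the block $B$ and $y$ elsewhere. Every supermodular function $\varphi$ of $z$ satisfies
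\begin{align}\label{eq:sandwich}
\sum_B\big[\varphi(z_B,z^-)-\varphi(z^-)\big]\;\le\;\varphi(z)-\varphi(z^-)\;\le\;\sum_B\big[\varphi(z_B,z^+)-\varphi(z^-_B,z^+)\big].
\end{align}
To see this, pass from $z^-$ to $z$ one block at a time, and note that the other blocks always lie between $z^-$ and $z^+$. Both inequalities are equalities for $\varphi=f(A,W,\cdot)$.

Use~\eqref{eq:sandwich} to replace each value of $g$ that is added in~\eqref{eq:sum} by its upper bound, and each value that is subtracted by its lower bound. The result is a signed sum of values on at most $T$ sets, listed with repetition, which is non-negative for every supermodular $g$ and at most $-1$ for $f$. Put $X_0=(\emptyset,W_0,z^-)$ and $X_{T+1}=(U,W_{2K},z^+)$, and let $X_1,\ldots,X_T$ be the listed sets, padded with copies of $X_0$. Then (i) and (iii) hold. Each $X_\tau$ has the form $(A,W_j,x)$ with $x_i\in\{z_i^-,z_i,z_i^+\}$, where $A$, $j$ and these $m$ choices depend only on $\tau$. Moreover, the indices $i$ for which $z_i$ itself is chosen all lie in one scope.

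We now show that if $h_1,\ldots,h_m$ are independent uniformly random maps, then with probability at least $19/20$ these choices can be randomized so that (ii) holds. Call a subset of $Z_i$ \emph{central} if its size is within $\sqrt r$ of $r/2$. By Chebyshev's inequality there are at least $\frac34 2^r$ central sets. By a \emph{neighborhood} we mean the family of all sets obtained from some $x\subseteq Z_i$ by adding $t$ elements, or the family of all sets obtained from $x$ by removing $t$ elements, provided that the resulting size is that of a central set. A neighborhood has at least $(r/(4t))^t\ge N^2$ members. Call $h$ \emph{good} if for every $i$, each letter is taken by $h_i$ on at least a $1/(2N)$ fraction of the central sets and on at most a $2/N$ fraction of every neighborhood. These are at most $mN2^{r+2}\le N2^n$ conditions, each concerning a binomial variable with mean at least $N$. By the Chernoff bound, $h$ fails to be good with probability at most $N2^ne^{-N/8}\le1/20$.

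Fix a good $h$ and draw $\alpha\sim\mu$. Independently for each $i$, let $z_i$ be a uniformly random central set with $h_i(z_i)=\alpha_i$, and obtain $z_i^-$ and $z_i^+$ by removing and by adding $t$ random elements. Choose the chain $(W_j)$ uniformly and independently. We always have $\sigma(h(z))<0$. Let $\kappa=300e^{8t^2/r}$. For every $x\subseteq Z_i$,
\begin{align}\label{eq:exact}
\Pr[z_i=x\mid\alpha]\le\tfrac83N2^{-r}\,\one[h_i(x)=\alpha_i].
\end{align}
If $x$ is a possible value of $z_i^-$, then $\ell=|x|+t$ satisfies $|r-2\ell|\le2\sqrt r$ and $\ell-t\ge r/4$, so
\begin{align}
\Pr[z_i^-=x\mid\alpha]
&\le\frac{16}3\,2^{-r}\,\frac{\binom{r-\ell+t}t}{\binom\ell t}
=\frac{16}3\,2^{-r}\prod_{a=0}^{t-1}\Big(1+\frac{r-2\ell+t}{\ell-a}\Big)\notag\\
&\le\frac{16}3\,2^{-r}\exp\Big(\frac{8t}{\sqrt r}+\frac{4t^2}r\Big)\le\kappa\,2^{-r}.\label{eq:smooth}
\end{align}
The last step uses $8t/\sqrt r\le4+4t^2/r$. By taking complements, the same bound holds for $z_i^+$. Now fix $\tau$, and let $B$ be the set of indices at which $X_\tau$ uses $z_i$ itself. Since $B$ lies in a scope, $\alpha_B$ takes each value with probability at most $2N^{-|B|}$. Multiplying~\eqref{eq:exact} over $i\in B$ and~\eqref{eq:smooth} over $i\notin B$, and averaging over $\alpha$, we find that the last component of $X_\tau$ takes each value with probability at most $2\kappa^m2^{-mr}$. Also, $|W_j|$ is within $K+1=O(\sqrt{|V|})$ of $|V|/2$, so $W_j$ takes each value with probability $O(K)2^{-|V|}$. Thus (ii) holds with $\rho=O(K)\kappa^m$.

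Finally, consider a second distribution, in which $h_i=\pi_i\circ\gamma_i$ for independent uniformly random maps $\gamma_i:2^{Z_i}\to[s]$ and $\pi_i:[s]\to\Sigma$. This is a small-range distribution in the sense of~\cite{zhandry}. Each tuple in $[s]^m$ is sent by $(\pi_1,\ldots,\pi_m)$ to a uniform point of $\Sigma^m$. So with probability at least $1-s^m\beta\ge19/20$ we have $\sigma\circ h\ge0$ everywhere, and $f$ is supermodular. A successful algorithm therefore accepts with probability at least $19/30$ under this distribution, and at most $11/30$ under the uniform one. A query to $f$ can be answered with one value of each $h_i$. The answers under the two distributions can be coupled to coincide until some $\gamma_i$ takes the same value on two distinct queried arguments. Within $q$ adaptive queries this happens with probability at most $mq^2/(2s)$. Hence $mq^2/(2s)\ge1/4$, as required.
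\end{proof}

The next lemma raises the distance in~\eqref{eq:far} to almost $1$ at polynomial cost. Its last step is Erd\H{o}s's argument for the Littlewood--Offord problem~\cite{erdos}.

\begin{lemma}\label{lem:amplify}
Suppose that $f$ has a $(T,\rho)$-witness, let $\delta\in(0,1)$, and let $L=\lceil10^4T^6\rho^2\delta^{-10}\rceil$. On $L$ disjoint copies of $E$, define $f^L(S^1,\ldots,S^L)=\sum_if(S^i)$. Then every supermodular function agrees with $f^L$ on at most a $\delta$ fraction of the sets.
\end{lemma}

\begin{proof}
Let $g$ be supermodular, and put $G=g-f^L$, $b=4T/\delta^2$ and $\theta=b/L$. Let $\nu$ be the distribution of $X_\tau$ when $\tau$ is uniform in $\{0,\ldots,T\}$. By (ii) and $\theta\rho<1$, the uniform distribution on $2^E$ equals $\theta\nu+(1-\theta)\nu'$ for some distribution $\nu'$. So a uniform $(S^1,\ldots,S^L)$ can be generated as follows, independently for each copy $i$. With probability $\theta$ the copy is \emph{active}: we draw an outcome $(X^i_0,\ldots,X^i_{T+1})$ of the witness and a uniform index $\tau\in\{0,\ldots,T\}$, and set $S^i=X^i_\tau$. Otherwise we draw $S^i\sim\nu'$.

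Let $Y^-$ and $Y^+$ be obtained from $(S^1,\ldots,S^L)$ by replacing $S^i$ in every active copy by $X_0^i$ and by $X^i_{T+1}$, respectively. Each of $Y^-$ and $Y^+$ has independent components, whose densities with respect to the uniform distribution have mean $1$ and lie in $[1-\theta\rho,1+\theta\rho]$. The joint density thus has second moment at most $(1+\theta^2\rho^2)^L$. By the Cauchy--Schwarz inequality and $\theta^2\rho^2L\le1$, the $\ell_1$ distance between the distributions of $Y^-$ and $Y^+$ is at most
\begin{align*}
2\sqrt{(1+\theta^2\rho^2)^L-1}\le3\theta\rho\sqrt L=3b\rho/\sqrt L.
\end{align*}
For an active copy $i$, an index $\tau\in[T]$ and a tuple $Y$, let $Y_{-i}$ be $Y$ without its $i$-th component, and define
\begin{align*}
\chi_{i,\tau}(Y)=\operatorname{sign}\big(G(X^i_\tau,Y_{-i})-G(X^i_0,Y_{-i})\big)\in\{-1,0,1\}.
\end{align*}
This is non-decreasing in $Y$, because $X_0^i\subseteq X^i_\tau$, $g$ is supermodular, and the contribution of $f^L$ does not depend on $Y$. Condition on copy $i$ being active and on its witness, which does not affect $Y^\pm_{-i}$. Then
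\begin{align*}
\Pr[\chi_{i,\tau}(Y^+)\ne\chi_{i,\tau}(Y^-)]\le\Ex[\chi_{i,\tau}(Y^+)-\chi_{i,\tau}(Y^-)]\le3b\rho/\sqrt L.
\end{align*}
Call the outcome \emph{stable} if $\chi_{i,\tau}(Y^+)=\chi_{i,\tau}(Y^-)$ for all active $i$ and all $\tau\in[T]$. By a union bound, it is unstable with probability at most $L\theta\cdot T\cdot3b\rho/\sqrt L\le\delta/2$.

Now condition on everything except the indices drawn in the active copies. This determines $Y^\pm$ and whether the outcome is stable. For each active $i$, fix $\tau_i\in[T]$ with $\chi_{i,\tau_i}(Y^-)\ne0$. Such an index exists, since otherwise the supermodular function $g(\cdot,Y^-_{-i})$, shifted by a constant, would equal $f$ on $X^i_1,\ldots,X^i_T$, contrary to (iii). Let $J$ be the set of active copies $i$ whose index is $0$ or $\tau_i$, and condition further on $J$ and on the indices outside $J$. What remains is a uniform point of a Boolean cube of dimension $|J|$, all of whose points lie between $Y^-$ and $Y^+$. If the outcome is stable, $G$ is strictly monotone along each coordinate of this cube, in a direction that depends only on the coordinate. After reorienting the coordinates, the zeros of $G$ form an antichain. By Sperner's theorem they have density at most $\binom{|J|}{\lfloor|J|/2\rfloor}2^{-|J|}\le(|J|+1)^{-1/2}$.

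Without any conditioning, $|J|$ is binomial with parameters $L$ and $2\theta/(T+1)$, so that $\Ex[1/(|J|+1)]\le(T+1)/(2b)\le\delta^2/4$. Therefore $\Pr[G=0]\le\delta/2+\Ex[(|J|+1)^{-1/2}]\le\delta$.
\end{proof}

Note that $f^L$ is supermodular or monotone whenever $f$ is, and that one query to $f^L$ costs $L$ queries to $f$. A supermodular function stays supermodular when the membership of some elements is fixed. Hence the bounds~\eqref{eq:far} pass from $f$ to $f^L$, and all our distance bounds survive padding the ground set with elements that the function ignores.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, take $m=K=3$, so that $r\ge n/4$ for large $n$, and let
\begin{align*}
t=\Big\lfloor\frac{\sqrt{n\lambda}}{20}\Big\rfloor,\qquad N=\Big\lfloor\Big(\frac r{4t}\Big)^{t/2}\Big\rfloor.
\end{align*}
Since $1\le\lambda\le n$, we have $t\le r/5$ and $r/(4t)\ge\frac54\sqrt{n/\lambda}$. Thus $\log N=\Omega(\sqrt{n\lambda}\log(2n/\lambda))$, and in particular $N\ge n^2$. Let $\Sigma=\{0,\ldots,N-1\}$, $\Lambda=4N^2$ and
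\begin{align*}
F_1=(\alpha_1+\alpha_2)^2-1,\qquad F_2=\alpha_3^2-2\alpha_1\alpha_3,\qquad F_3=-2\alpha_2\alpha_3.
\end{align*}
The scopes are the three pairs. The sum $\sigma=(\alpha_1+\alpha_2-\alpha_3)^2-1$ is negative exactly on the $N(N+1)/2$ solutions of $\alpha_1+\alpha_2=\alpha_3$, so $\beta\le1/N$. Any two coordinates of a solution determine the third, so the uniform distribution $\mu$ on the solutions has the required marginals. Lemma~\ref{lem:embed} gives a lower bound of $\Omega(N^{1/6})$ queries, with $T=O(1)$ and $\rho=O(e^{24t^2/r})=O(2^{\lambda/2})$. There is an absolute constant $\varepsilon_0>0$ such that $1/(T\rho)\ge\varepsilon$ whenever $\varepsilon\le\varepsilon_0$. In this range the lower bound follows from~\eqref{eq:far}.

If $\varepsilon_0<\varepsilon\le1-\delta$, the claimed bound is $n^{\Omega(\sqrt n)}$. Use the same construction with $\lambda=1$. Then $T$ and $\rho$ are absolute constants, so the number $L$ in Lemma~\ref{lem:amplify} depends only on $\delta$. Build $f$ on $\lfloor n/L\rfloor$ elements and run the tester on $f^L$, padded to $n$ elements. This distinguishes the two cases of Lemma~\ref{lem:embed} with $L$ times as many queries, so the tester makes $n^{\Omega(\sqrt n)}$ queries.

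For the upper bound we use the idea of~\cite{sv} that a violated square can be repaired by changing the sets above it. Let $\Delta=\lceil\sqrt{(n/2)\ln(4/\varepsilon)}\rceil$, and let the \emph{band} consist of the sets whose size is within $\Delta$ of $n/2$. By Hoeffding's inequality it misses at most an $\varepsilon/2$ fraction of the sets. The tester draws $\lceil4/\varepsilon\rceil$ uniform sets. For each one that lies in the band, it queries all its subsets in the band, and it rejects if it sees a square with negative second difference. It never rejects a supermodular function, and the number of queries is at most
\begin{align*}
\lceil4/\varepsilon\rceil\sum_{i\le2\Delta}\binom ni=2^{O\left(\sqrt{n\lambda}\,\log(2n/\lambda)\right)}.
\end{align*}
Let $\mathcal D$ be the family of top sets of those squares that lie in the band and have negative second difference. Let $\psi(k)$ be the squared distance from $k$ to the set of sizes in the band, and consider
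\begin{align*}
g(S)=f(S)+C\Big(\psi(|S|)+\sum_{D\in\mathcal D}\one[D\subseteq S]\Big).
\end{align*}
Each term in the parentheses is supermodular. The first has second difference at least $1$ on every square that leaves the band, and $\one[D\subseteq S]$ has second difference $1$ on every square with top $D$. So $g$ is supermodular for large $C$. If $f$ is $\varepsilon$-far, then $g\ne f$ on at least an $\varepsilon$ fraction of the sets, so at least an $\varepsilon/2$ fraction of the sets lie in the band and contain a member of $\mathcal D$. The tester draws such a set, and rejects, with probability at least $1-e^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We replace the one equation with large values by many parity conditions with different scopes. Consider first a ground set of large size $n_0$. Let $m$ be the largest even number with $K=\binom m{m/2}\le\sqrt{n_0}/4$. Then $K=\Theta(\sqrt{n_0})$, $m=\Theta(\log n_0)$ and $r=\Theta(n_0/\log n_0)$. Let $I_1,\ldots,I_K$ be all subsets of $[m]$ of size $m/2$, let $\Sigma=\{0,1\}^K$, and define
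\begin{align*}
F_k(\alpha)=\Big(\sum_{i\in I_k}\alpha_i(k)\bmod2\Big)-\one[k=1].
\end{align*}
Here $\Lambda=1$, and $\sigma<0$ exactly when all $K$ parities are even, so $\beta=2^{-K}$. Let $\mu$ be uniform on this set. Under $\mu$, the vectors $(\alpha_i(l))_{i\in[m]}$ are independent for different $l\in[K]$. For $l\ne k$, the restriction of the $l$-th vector to $I_k$ is uniform, since $I_l\not\subseteq I_k$. For $l=k$ it is uniform subject to one parity condition. Hence the marginal of $\mu$ on $I_k$ is at most twice the uniform distribution.

Take $t=\lfloor\sqrt r\rfloor$. Then $(r/(4t))^{t/2}=2^{\Theta(\sqrt{n_0\log n_0})}$, which exceeds $N=2^K\ge n_0^2$. Lemma~\ref{lem:embed} gives a lower bound of $2^{\Omega(\sqrt{n_0}/\log n_0)}$ queries. Since $m=O(\log n_0)$ and $t^2\le r$, the numbers $T$ and $\rho$ and the values of $f$ are all $n_0^{O(1)}$. Apply Lemma~\ref{lem:amplify} with $\delta=1/n_0$, so that $L=n_0^{O(1)}$ as well. Let $C$ be an absolute constant such that $Ln_0$, $T\rho$ and the values of $f^L$ are at most $n_0^C$.

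Given $R$ and $n\ge R$, choose $n_0=\lfloor R^{1/C}\rfloor$ and pad $f^L$ to $n$ elements. The result is supermodular if $f$ is. If $f$ has a $(T,\rho)$-witness, the result agrees with any supermodular function on at most a $1/n_0$ fraction of the sets, and by~\eqref{eq:far} is at $\ell_1$ distance at least $1/R$ from it. Distinguishing these cases takes $2^{\Omega(\sqrt{n_0}/\log n_0)}/L$ queries, which proves the first assertion with $c=1/(3C)$. For the second, take $R=\lfloor\varepsilon^{-1/2}\rfloor$, divide the function by $R$, and recall that the $\ell_p$ distance is at least the $\ell_1$ distance.
\end{proof}

\end{document}
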